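\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amssymb, fullpage, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{opt}{Optimization Problem}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}

\title{Near-optimal trading of Gaussian signals with boundedly many linear filters and a no-trade zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the trade-off between return and trading frequency for a single asset. The position is bounded by one unit, and the expected return is a linear filter of a Gaussian signal with any number of components and lags. The portfolio manager computes $m$ linear filters, combines them into a possibly nonlinear score, and switches between long and short when the score leaves a no-trade zone. We prove that, under any bound on the trading frequency, a strategy of this form earns a fraction $1-\eps$ of the best return of any stationary non-anticipating portfolio, with $m$ depending on $\eps$ alone. We also determine how $m$ grows as $\eps\to0$, up to the values of the exponents. If the cross-correlations between signal and return are nonnegative, the number of filters needed in the worst case lies between two positive powers of $1/\eps$. If they may change sign, it lies between $\exp(c/\eps)$ and $\exp(\eps^{-C})$.
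\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A portfolio manager who trades on a forecast has two standard ways to keep transaction costs down. One is to pass the signal through a linear filter. The other is to leave the position unchanged while the signal stays in a no-trade zone. Ma and Smith \cite{MS24} combined the two for a white Gaussian signal that predicts only the next return. They showed that a no-trade zone without smoothing is locally optimal in their two-parameter family. In practice the manager has many predictors, acting over many horizons, and the state of the control problem is the whole term structure of expected returns. We ask how much is lost if the strategy is still built from a few linear filters and a no-trade zone.

For quadratic costs, compressing the state costs nothing. G\^arleanu and Pedersen \cite{GP} showed that any number of mean-reverting predictors enter the optimal policy through one linear statistic per asset, the aim portfolio. Smerlak \cite{Sm} recently obtained the optimal linear filter for general stationary Gaussian signals and quadratic frictions.

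Proportional costs, or a bound on the trading frequency, lead instead to the no-trade zones of Magill and Constantinides \cite{MC}. De Lataillade, Deremble, Potters and Bouchaud \cite{LDPB} solved the problem with a position limit and one Markov predictor. Martin \cite{Mar} treated several predictors in the limit of small costs, and Wildi \cite{Wi} optimized a single filter under a constraint on its sign changes. Several lags, continuous positions and several assets are proposed for future work in \cite{MS24}. The sequel \cite{MS25} analyzes two lags, where the zone is already bounded by curves with no known closed form. Each further lag adds a dimension to the dynamic program. We know of no earlier bound, uniform in the signal and in the trading frequency, on the number of linear statistics that a nearly optimal policy must use.

In this paper we prove such a bound for Gaussian signals and bounded positions. A fraction $1-\eps$ of the optimal return can always be earned with a number of time-invariant filters that depends only on $\eps$. The worst-case number is polynomial in $1/\eps$ when the cross-correlations are nonnegative. It is exponential in a power of $1/\eps$ when the same piece of news may predict a move and then its reversal.

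\begin{rem}
The closest results in probability are static. De, Nadimpalli, O'Donnell and Servedio \cite{DNOS}, and then Nadimpalli \cite{Na}, approximate the supremum of a Gaussian process using boundedly many directions. Eldan \cite{El} introduced the Gaussian width of the set of gradients as a measure of complexity. We need one approximation, reused at every date, that remains accurate at the rare dates on which trades occur. In a different direction, Goldberg and Chen \cite{GC} avoid the curse of dimensionality in optimal stopping by nested simulation from the full state.
\end{rem}

\section{Problem Formulation}

\subsection{The signal}

The signal $X_t$, $t\in\Z$, is a sequence of independent standard Gaussian vectors in $\R^d$. We write $\E_t$ for expectation given $(X_s)_{s\le t}$.

\begin{defn}[Linear filter]
A linear filter is a process $L_t=\sum_{k\ge0}\langle l_k,X_{t-k}\rangle$, where $l_k\in\R^d$ and $\sum_k|l_k|^2<\infty$.
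\end{defn}

The return is $Y_t=\mu_t+\nu_t$, where
\[
\mu_t=\sum_{k\ge0}\langle\rho_k,X_{t-k}\rangle
\]
is a linear filter. The noise $\nu$ is centered and independent of the signal and of the positions. We call the $\rho_k$ the cross-correlations, and we call them \emph{nonnegative} if all their entries are. The model of \cite{MS24} has $d=1$ and $\rho_k=0$ for $k\ge1$. Sums of independent, positively autocorrelated AR(1) predictors have nonnegative cross-correlations. So do signals whose effect is delayed or decays like a power of the lag.

\subsection{The portfolio}

A \emph{portfolio} is a process $W_t\in[-1,1]$, jointly stationary with $X$, such that $(X_s)_{s>t}$ is independent of $(W_s,X_s)_{s\le t}$. It may use the entire past and may be randomized. With $\Delta W_t=W_t-W_{t-1}$, its return and trading frequency are
\[
K(W)=\E[W_tY_t]=\E[W_t\mu_t],\qquad Q(W)=\tfrac12\E|\Delta W_t|.
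\]
For positions $\pm1$, $Q$ is the probability of a trade. For the unsmoothed strategy of \cite{MS24}, $1/Q$ equals the survival time used there.

\begin{defn}[$m$-filter strategy]
Let $L=(L^1,\dots,L^m)$ be linear filters, let $\phi:\R^m\to\R$ be Borel, and let $\eta>0$. The $m$-filter strategy with score $\phi(L_t)$ and threshold $\eta$ is
\[
W_t=\begin{cases}1,&\phi(L_t)\ge\eta,\\ -1,&\phi(L_t)\le-\eta,\\ W_{t-1},&\text{otherwise.}\end{cases}
\]
\end{defn}

If the score leaves $(-\eta,\eta)$ with positive probability, this defines a unique portfolio by ergodicity. Otherwise we set $W\equiv1$.

\subsection{The optimization problem}

\begin{opt}\label{prob}
Given $p>0$, maximize $K(W)$ over all portfolios with $Q(W)\le p$. Denote the supremum by $K^*(p)$.
\end{opt}

Let $m(\eps)$ be the least $m$ with the following property: for every $d$, every $(\rho_k)$ and every $p>0$, some $m$-filter strategy satisfies
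\[
Q(W)\le p\qquad\text{and}\qquad K(W)\ge(1-\eps)K^*(p).
\]
The filters and the score may depend on $(\rho_k)$, $p$ and $\eps$. Define $m_+(\eps)$ in the same way, allowing only nonnegative cross-correlations.

\section{Main results}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\eps>0$ is smaller than an absolute constant.

\begin{theorem}\label{thm general}
The number $m(\eps)$ is finite, and $\exp(c/\eps)\le m(\eps)\le\exp(\eps^{-C})$.
\end{theorem}

\begin{theorem}\label{thm positive}
For nonnegative cross-correlations, $\eps^{-c}\le m_+(\eps)\le\eps^{-C}$.
\end{theorem}

The upper bounds come from a statement about proportional costs. For a cost $\kappa\ge0$ per unit traded, let $g(\kappa)=\sup_W[K(W)-2\kappa Q(W)]$, the supremum being over all portfolios.

\begin{theorem}\label{thm cost}
Suppose that only finitely many $\rho_k$ are nonzero, and let $\kappa\ge0$. There is an $m$-filter strategy, with $m\le\exp(\eps^{-45})$, such that
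\begin{equation}\label{goal}
\frac{K(W)}{1-5\eps}-2\kappa Q(W)\ge g(\kappa).
\end{equation}
If the cross-correlations are nonnegative, one may take $m\le\eps^{-25}$. The filters can then be chosen among the return forecasts $\sum_{k\ge s}\beta^k\E_t\mu_{t+k}$, $s\ge0$, for a single $\beta\in[0,1)$.
\end{theorem}

The exponents are large and have not been optimized. The theorems concern the number of filters, and we make no claim about the time needed to compute the score.

\begin{rem}
Suppose that any number of assets are driven by the same signal, each with its own limit $|W^i_t|\le1$. Applying the theorems to each asset, any portfolio can be replaced by one that uses $m(\eps)$ filters per asset, trades no asset more, and keeps a fraction $1-\eps$ of the return. In particular, the assets may share a turnover budget.
\end{rem}

The paper is organized as follows. In \S\ref{sec zone} we construct a nearly optimal policy that compares one linear forecast $V_t$ with a zone $[S_t-1,S_t+1]$. All of its nonlinearity lies in the center $S_t$, and we show that the center moves slowly however fast the signal is. In \S\ref{sec crossing} we show that it suffices to approximate the center uniformly over most windows of time. The obstacle is that the profit might be earned in rare bursts of trading, and we prove that one filter is enough whenever this happens. In \S\ref{sec filters} we construct the approximation and prove Theorem \ref{thm cost}. The upper bounds follow in \S\ref{sec solution}, and the lower bounds are proved in \S\ref{sec lower}. The appendix collects the Gaussian estimates, including the standard facts (G1)--(G4).

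\section{Properties of the no-trade zone}\label{sec zone}

Until the end of \S\ref{sec filters} we work on Theorem \ref{thm cost}, so $\rho_k=0$ for $k>\ell$, say. If $\kappa=0$ we take $W_t=\sgn\mu_t$. Otherwise we rescale so that $\kappa=1$, and write $g=g(1)$. If $g=0$ we take $W\equiv1$. If $\eps g\ge1/2$, then $W_t=\sgn\mu_t$ has $K(W)\ge g$ and $2Q(W)\le2\le4\eps K(W)$, which gives \eqref{goal}.

In the remaining case there is a power of two $T>2$ with
\[
1/\eps\le gT<2/\eps .
\]
We fix the parameters
\[
\beta=1-1/T,\qquad\theta=\eps^8,\qquad B=\eps^{-6},\qquad\gamma=\exp(-\eps^{-18}).
\]
The state is $x_t=(X_t,\dots,X_{t-\ell})$. For a function $G$ of the state we write $G_t=G(x_t)$.

\subsection{Estimating the forecasts}

Define the linear filters
\[
V_t=\sum_{k\ge0}\beta^k\E_t\mu_{t+k},\qquad U^s_t=\beta^s\E_tV_{t+s}\quad(s\ge0).
\]
Then $U^0=V$, $U^s=0$ for $s>\ell$, and $\mu_t=V_t-\beta\E_tV_{t+1}$. Put
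\[
|x|_h=\max_{s>h}|U^s(x)|,\qquad M=\max_{0\le t\le T}\max_{s\ge0}|U^s_t|.
\]

\begin{lem}\label{lem M}
We have $\|M\|_2\le C/\eps$, and $\PP(M\ge r)\le2\exp(-c\eps^2r^2)$ for $r\ge0$.
\end{lem}

\begin{proof}
We use the median threshold of Samuel-Cahn \cite{SC}. Let $v$ be the median of $V^*=\max_{0\le t<T}|V_t|$. Cut time into blocks of length $T$ with an independent uniform offset. Let $\tau_j$ be the first time in block $j$ at which $|V_t|\ge v$, if there is one, and set
\[
W_t=\tfrac13\sum_{j:\ \tau_j\le t}\beta^{t-\tau_j}\sgn V_{\tau_j}.
\]
Since $\beta^T\le1/e$, we have $|W_t|\le1$. The $j$th term earns $\frac13\E[|V_{\tau_j}|;\ \tau_j\text{ exists}]\ge v/6$ and trades at most $2/3$ of a unit. Hence $v/6-2/3\le gT$, and $v\le16/\eps$.

The median of $|V_0|$ is at most $v$, so $\|V_0\|_2\le2v$. By (G1), $\|V^*\|_2\le C/\eps$. Summing over blocks, $\bar V=\sup_{u\ge0}\beta^u|V_u|$ also has $\|\bar V\|_2\le C/\eps$. For $0\le t\le T$ we have $|U^s_t|\le\beta^{-T}\E_t\bar V\le4\E_t\bar V$. Doob's inequality gives the first claim, and (G1) gives the second.
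\end{proof}

\subsection{The center of the zone}

The next construction is the usual double obstacle form of two-state switching \cite{HJ}. It can also be read as a shadow price \cite{KM}. Let $\clip_r$ be the projection of $\R$ onto $[-r,r]$. By the contraction mapping theorem there is a unique bounded continuous function $Z$ of the state with
\[
Z_t=\clip_1(D_t),\qquad D_t=\mu_t+\beta\E_tZ_{t+1}.
\]
By uniqueness, $Z$ is odd. Put $a=D-Z$ and $S=V-D$. Then
\begin{equation}\label{S recursion}
S_t=\beta\E_t[V_{t+1}-Z_{t+1}],\qquad V-Z=S+a=\med(V-1,S,V+1),
\end{equation}
where $\med$ denotes the middle one of three numbers. Let $W^*$ be the strategy with score $D=V-S$ and threshold $1$. It satisfies $W^*_ta_t=|a_t|$ and $\Delta W^*_tZ_t=|\Delta W^*_t|$.

\begin{lem}\label{lem identity}
Every portfolio satisfies $|K(W)-\E[W_ta_t]-\E[\Delta W_tZ_t]|\le1/T$. Moreover,
\[
g-1/T\le\E|a_t|\le g+1/T\le3/(\eps T).
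\]
\end{lem}

\begin{proof}
Multiply $\mu_t=a_t+Z_t-\beta\E_tZ_{t+1}$ by $W_t$. Stationarity gives
\[
K(W)=\E[W_ta_t]+\E[\Delta W_tZ_t]+T^{-1}\E[W_{t-1}Z_t].
\]
Thus $K-2Q\le\E|a_t|+1/T$ for every portfolio, and $K-2Q\ge\E|a_t|-1/T$ for $W^*$.
\end{proof}

\subsection{Estimating the motion of the center}

For an integer $h\ge0$ put $S^h_t=\beta^h\E_tS_{t+h}$ and $F^h=\clip_B(S^h)$. We write $F=F^0$.

\begin{lem}\label{lem center}
For all $h,t\ge0$ and all states $x,y$:
\begin{enumerate}
\item $|S^h(x)-S^h(y)|\le|x-y|_h$ and $|S^h(x)|\le|x|_h$;
\item $\|F^h_t-F^h_0\|_2\le\eps^{-4}\sqrt{t/T}$;
\item $\|F^h_0-F_0\|_2\le\eps^{-4}\sqrt{h/T}$.
\end{enumerate}
\end{lem}

\begin{proof}
Start two copies of the system from $x$ and $y$ and give them the same future signal. Then $\beta^t(V_t-V'_t)=U^t(x-y)$. Let $\delta_t=\beta^t\|S_t-S'_t\|_\infty$. Since $\med$ is $1$-Lipschitz for the maximum norm, \eqref{S recursion} gives
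\[
\delta_t\le\max\big(|U^{t+1}(x-y)|,\ \delta_{t+1}\big).
\]
As $\delta_t=0$ for $t>\ell$, we get $\delta_h\le|x-y|_h$. Also $S^h(0)=0$ by oddness. This proves (1).

By \eqref{S recursion}, $S^h_t=\beta\E_tS^h_{t+1}+\beta^{h+1}\E_ta_{t+h+1}$. Therefore
\[
\E|\E_tS^h_{t+1}-S^h_t|\le T^{-1}\E M+\E|a_t|\le C/(\eps T).
\]
Let $\chi$ be a primitive of $\clip_B$. It is convex with $1$-Lipschitz derivative, so
\[
\tfrac12(\chi'(v)-\chi'(u))^2\le\chi(v)-\chi(u)-\chi'(u)(v-u).
\]
Take $u=S^h_0$ and $v=S^h_t$. By stationarity,
\[
\tfrac12\E(F^h_t-F^h_0)^2\le-\E[F^h_0(S^h_t-S^h_0)]\le CBt/(\eps T),
\]
which proves (2). Finally, $S_0-S^h_0=\E_0\sum_{k=1}^h\beta^ka_k$. Hence $\E(F^h_0-F_0)^2\le2Bh\,\E|a_t|$, which proves (3).
\end{proof}

\section{Expected crossing counts}\label{sec crossing}

Let $X'$ be an independent copy of $X$, with expectation $\E'$. The Ornstein--Uhlenbeck semigroup is
\[
P_sG(X)=\E'G\big(e^{-s}X+\sqrt{1-e^{-2s}}\,X'\big).
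\]
It commutes with time shifts, and by (G4),
\begin{equation}\label{hyper}
\|P_\theta G\|_{2+2\theta}\le\|G\|_2 .
\end{equation}

Call a random variable $\xi\ge0$ \emph{tame} if $\E[\xi\one_\cE]\le\eps^{-C}\PP(\cE)^{\theta/4}$ for every event $\cE$, with $C$ an absolute constant. By Lemma \ref{lem M}, $M+1$ is tame. The use of this notion is that
\begin{equation}\label{tame}
\xi\text{ tame and }\PP(\cE)\le\exp(-\eps^{-9})\quad\Longrightarrow\quad\E[\xi\one_\cE]\le\eps^{-C}e^{-1/(4\eps)}\le\tfrac14 .
\end{equation}

\subsection{Bursts of trading}

Time intervals are called non-overlapping if they share at most endpoints. Let $N(u,r)$ be the largest number of non-overlapping intervals $[s,t]\subset[0,T]$ such that one of $V_s,V_t$ is at most $u-r$ and the other is at least $u+r$. Put
\[
\cN=\sum_{u\in\eps\Z}N(u,1-3\eps).
\]
A move of $V$ of size $z$ crosses at least $(z-2+6\eps)/\eps-1$ of the bands in this sum. Hence, for non-overlapping intervals $[s_i,t_i]\subset[0,T]$,
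\begin{equation}\label{moves}
\sum_i\big(|V_{t_i}-V_{s_i}|-2+5\eps\big)_+\le\eps\cN .
\end{equation}

\begin{lem}\label{lem burst}
Either a strategy using the single filter $V$ satisfies \eqref{goal}, or $\cN$ is tame.
\end{lem}

\begin{proof}
Consider the strategy with score $V-u$ and threshold $1-4\eps$. It trades during every interval counted by $N(u,1-4\eps)$, so $TQ\ge\E N(u,1-4\eps)$. Since $\E\Delta W_t=0$,
\[
K=\E[\Delta W_t(V_t-u)]+T^{-1}\E[W_{t-1}V_t]\ge2(1-4\eps)Q-C/(\eps T).
\]
If $\E N(u,1-4\eps)\ge\eps^{-3}$, then $K-2(1-5\eps)Q\ge(2\eps^{-2}-C/\eps)/T\ge g$, and \eqref{goal} holds. So suppose that $\E N(u,1-4\eps)\le\eps^{-3}$ for all real $u$.

Fix $u$, and write $N=N(u,1-3\eps)$ and $N'=N(e^{-\theta}u,1-4\eps)$. Given $X$, choose $N$ intervals as in the definition. Replacing $X$ by $e^{-\theta}X+\sqrt{1-e^{-2\theta}}X'$ multiplies each $V_t$ by $e^{-\theta}$ and adds a Gaussian variable with standard deviation at most $C\eps^3$. Each chosen interval therefore counts for $N'$, along the new path, with conditional probability at least $1/2$. If $J$ of them do, then $\sqrt{N'}\ge\sqrt J\ge J/\sqrt N$ along the new path, provided $N>0$. Thus
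\[
P_\theta\sqrt{N'}\ge\tfrac12\sqrt N .
\]
By \eqref{hyper}, $\|N\|_{1+\theta}\le4\E N'\le4\eps^{-3}$. Since $N=0$ unless $M\ge|u|$, H\"older's inequality gives
\[
\E[N\one_\cE]\le4\eps^{-3}\,\PP(\cE)^{\theta/4}\,\PP(M\ge|u|)^{\theta/4}.
\]
By Lemma \ref{lem M}, the last factor sums to at most $C\eps^{-6}$ over $u\in\eps\Z$.
\end{proof}

\subsection{Replacing the center}

For a function $G$ of the state, let $O(G,r)$ be the largest number of non-overlapping intervals $[s,t]\subset[0,T]$ with $|G_t-G_s|\ge r$.

\begin{defn}[Proxy]
We call $G$ a proxy for the center if $O(G,\eps)$ is tame and
\[
\PP\Big(\max_{0\le t\le T}|G_t-S_t|>\eps\Big)\le\exp(-\eps^{-9}).
\]
\end{defn}

\begin{lem}\label{lem proxy}
If $\cN$ is tame and $G$ is a proxy, then the strategy with score $V-G$ and threshold $1-\eps$ satisfies \eqref{goal}.
\end{lem}

\begin{proof}
Call $t$ bad if $|G_t-S_t|>\eps$, and let $\cE$ be the event that $[0,T]$ contains a bad time. Suppose that $t$ is not bad. If $a_t\ne0$, then $|D_t|>1$ and so $W_ta_t=|a_t|$. At a purchase $D_t\ge1-2\eps$, and at a sale $D_t\le-1+2\eps$. So $\Delta W_tZ_t\ge(1-2\eps)|\Delta W_t|$. Lemma \ref{lem identity} and stationarity now give
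\begin{equation}\label{loss}
K(W)-2(1-2\eps)Q(W)\ge g-\frac2T(1+I_1+I_2),
\end{equation}
where
\[
I_1=\E\sum_{t=1}^T|\Delta W_t|\one_{\{t\text{ bad}\}},\qquad I_2=\E\sum_{t=0}^{T-1}|a_t|\one_{\{t\text{ bad}\}}.
\]

Between consecutive trades of $W$, either $G$ moves by at least $\eps$ or $V$ moves by at least $2-3\eps$. By \eqref{moves}, there are at most $1+O(G,\eps)+\cN$ trades in $[1,T]$. Hence $I_1\le1/4$ by \eqref{tame}.

For $I_2$, let $\tau\ge0$ be the first bad time and put $R=V-Z$. By \eqref{S recursion}, $|a_t|=W^*_t(R_t-\beta\E_tR_{t+1})$. Since $\tau$ is a stopping time,
\[
I_2\le\E\sum_{\tau\le t<T}|a_t|=\E\sum_{\tau\le t<T}\Big[W^*_t(R_t-R_{t+1})+T^{-1}W^*_tR_{t+1}\Big].
\]
The first terms in the brackets telescope on each stretch where $W^*$ is constant. A stretch between consecutive trades at times $s$ and $t$ contributes at most $|V_s-V_t|-2$. The first and last stretches contribute at most $2(M+1)$ each. By \eqref{moves}, the whole sum is at most $(\eps\cN+5M+5)\one_\cE$. Hence $I_2\le1/4$.

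The right side of \eqref{loss} is therefore at least $g-3/T\ge(1-3\eps)g$. This implies \eqref{goal}.
\end{proof}

\section{Construction of the filters}\label{sec filters}

By Lemmas \ref{lem burst} and \ref{lem proxy}, Theorem \ref{thm cost} will follow once we find a proxy that depends on few filters. The next lemma converts mean square estimates into estimates that hold throughout $[0,T]$.

\begin{lem}\label{lem smooth}
Let $H$ be a function of the state and let $s\in\{0,2\theta\}$. Suppose that
\[
\|H_t-H_0\|_2\le\eps^{-C}\sqrt{t/T}\quad(0\le t\le T),\qquad\|H_0-P_sF_0\|_2\le\eps^{-C}\gamma .
\]
Then $O(P_\theta H,\eps/2)$ is tame, and
\[
\PP\Big(\max_{0\le t\le T}|P_\theta H_t-S_t|>\eps/2\Big)\le\exp(-c\eps^{-10}).
\]
In particular, $P_\theta H$ is a proxy.
\end{lem}

\begin{proof}
Tameness follows from Lemma \ref{lem chain}(1). By Lemma \ref{lem center}(2), we may apply Lemma \ref{lem chain}(2) to $H-P_sF$. Markov's inequality then gives
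\[
\PP\Big(\max_{0\le t\le T}|P_\theta H_t-P_{s+\theta}F_t|>\eps/4\Big)\le\eps^{-C}\gamma^{\theta/5}=\eps^{-C}\exp(-\eps^{-10}/5).
\]
On the event $M\le B$, Lemma \ref{lem center}(1) shows that, for $0\le t\le T$, we have $F_t=S_t$ and
\[
|P_{s+\theta}F_t-F_t|\le3\theta B+\sqrt{6\theta}\,\E M\le\eps/4 .
\]
Finally, $\PP(M>B)\le2\exp(-c\eps^{-10})$ by Lemma \ref{lem M}.
\end{proof}

\subsection{Nonnegative cross-correlations}

Let $h=\lfloor\gamma^2T\rfloor$ and $\Psi=P_\theta F^h$. By Lemma \ref{lem center}, Lemma \ref{lem smooth} applies to $H=F^h$ with $s=0$. Also $|\Psi(x)-\Psi(y)|\le|x-y|_h$. Thus only the forecasts $U^s$ with $s>h$ matter. We show that a few of them approximate all the others.

Put $b_k=\sum_{j\ge0}\beta^j\rho_{k+j}$, so that $b_k\ge\beta b_{k+1}\ge0$ entrywise. The coefficient of $X_{t-k}$ in $U^s_t$ is $\beta^sb_{s+k}$, which is nonnegative and nonincreasing in $s$. Let $v_s=\E(U^s_0)^2$, and note that $v_0\le C\eps^{-2}$. For $s\le s'$ we have $\E[U^s_0U^{s'}_0]\ge v_{s'}$. Since $\E_0U^s_t=\beta^{-t}U^{s+t}_0$, we also have $\E[U^s_tU^s_0]\ge v_{s+t}$. Therefore
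\begin{equation}\label{two increments}
\|U^s_0-U^{s'}_0\|_2^2\le v_s-v_{s'},\qquad\|U^s_t-U^s_0\|_2^2\le2(v_s-v_{s+t}).
\end{equation}
Now $v_s=\beta^{2s}\sum_{k\ge s}|b_k|^2$, and $|b_k|\ge\beta^s|b_s|$ for $k\le s$. It follows that $v_s-v_{s+1}\le v_0/(s+1)+2v_0/T$, and so
\begin{equation}\label{time increments}
\|U^s_t-U^s_0\|_2^2\le\frac{6v_0t}{\gamma^2T}\qquad(s>h).
\end{equation}

Let $\zeta=\eps^{11}$. Group the horizons $s>h$ by the value of $\lfloor v_s/\zeta^2\rfloor$, and let $\bar s$ be the least member of the group of $s$. Let $L$ be the vector of the filters $U^{\bar s}$. It has at most $C\eps^{-24}$ entries. Put
\[
r(x)=\max_{s>h}|U^s(x)-U^{\bar s}(x)|.
\]
The variables $U^s_t-U^{\bar s}_t$, with $s>h$ and $0\le t\le T$, have standard deviation at most $\zeta$. By \eqref{two increments} and \eqref{time increments}, they have a $\delta$-net in $L^2$ of size $(\delta\gamma)^{-C}$ for each $\delta\le1$. So (G3) gives $\E\max_{t}r(x_t)\le C\zeta\eps^{-9}=C\eps^2$. By (G1), the event $\cE'=\{\max_{0\le t\le T}r(x_t)>\eps/4\}$ has probability at most $\exp(-c\eps^{-20})$.

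Following McShane's extension formula, define
\[
G(x)=\inf_y\Big\{\Psi(y)+r(y)+\max_j|L^j(x)-L^j(y)|\Big\}.
\]
Since $|x-y|_h\le r(x)+r(y)+\max_j|L^j(x-y)|$, we have $|G-\Psi|\le r$. Together with Lemma \ref{lem smooth}, this gives the probability bound required of a proxy.

Outside $\cE'$ we have $O(G,\eps)\le O(\Psi,\eps/2)$, which is tame. On $\cE'$ we use that $G$ is a $1$-Lipschitz function of $L$ for the maximum norm. In the notation of the appendix, this gives $O(G,\eps)\le\eps^{-3}\sum_j[L^j]_3^3$. By \eqref{time increments} and \eqref{dyadic}, $\|[L^j]_3\|_{12}\le C\sqrt{v_0}/\gamma$. Hence $\|O(G,\eps)\|_4\le\gamma^{-4}$, and for every event $\cE$,
\[
\E[O(G,\eps)\one_{\cE'}\one_\cE]\le\gamma^{-4}\PP(\cE')^{1/4}\PP(\cE)^{1/2}\le\PP(\cE)^{1/2}.
\]
Thus $G$ is a proxy. The score $V-G$ depends on at most $\eps^{-25}$ of the forecasts $U^s$. This proves Theorem \ref{thm cost} for nonnegative cross-correlations.

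\subsection{General cross-correlations}

In general the forecasts at different horizons may be independent, so no short list of them approximates the rest. We keep instead the directions on which the center depends most, and average over the others. An abrupt cutoff between the two could destroy the slow motion of the center. We avoid this by soft thresholding of singular values, a device familiar from matrix completion \cite{CCS}.

We work on the Euclidean space of $(X_{-\ell},\dots,X_T)$. For a symmetric matrix $0\le A\le I$ put
\[
\cM_AG(X)=\E'G\big(AX+(I-A^2)^{1/2}X'\big).
\]
This is a function of $AX$. Expand $G$ in Wiener chaos, with symmetric tensors $g_k$ normalized so that $\|G\|_2^2=\sum_k|g_k|^2$. Then $\cM_A$ acts on $g_k$ by $A^{\otimes k}$, and $P_\theta$ acts by $e^{-k\theta}$ \cite[Ch.~4]{Ja}. Also $\|A\nabla G\|_2^2=\sum_kk|(A\otimes I)g_k|^2$ for any matrix $A$. Telescoping gives
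\[
|(A^{\otimes k}-A'^{\otimes k})g_k|\le k\,|((A-A')\otimes I)g_k|\qquad(0\le A,A'\le I).
\]
Since $ke^{-2k\theta}\le1/\theta$, we obtain
\begin{equation}\label{chaos}
\|\nabla P_\theta G\|_2\le\theta^{-1/2}\|G\|_2,\qquad
\|P_\theta(\cM_A-\cM_{A'})G\|_2\le\theta^{-1/2}\|(A-A')\nabla G\|_2 .
\end{equation}

Now let $\Psi=P_\theta F$, and let $\Gamma_t$ be the operator $\psi\mapsto\E[\psi\nabla\Psi_t]$ on $L^2$. For any matrix $A$, the Hilbert--Schmidt norm $\|A\Gamma_t\|_\HS$ equals $\|A\nabla\Psi_t\|_2$. By Lemmas \ref{lem M} and \ref{lem center}(1), Lemma \ref{lem gradient} applies to $F$ with $w=C/\eps$. So the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\Gamma_t$, which do not depend on $t$, satisfy
\[
\sum_i\sigma_i^2\le4w^2,\qquad\sum_{i>n}\sigma_i^2\le9\gamma^2w^2,\qquad\text{where }1\le n\le C\exp(2\eps^{-44}).
\]
Put $\lambda=\gamma w/\sqrt n$ and
\[
A_t=\big(I-\lambda(\Gamma_t\Gamma_t^*)^{-1/2}\big)_+,
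\]
with $A_t=0$ on the kernel of $\Gamma_t^*$. The singular values of $(I-A_t)\Gamma_t$ are $\min(\sigma_i,\lambda)$. Hence
\begin{equation}\label{rank}
\operatorname{rank}A_t\le4n/\gamma^2,\qquad\|(I-A_t)\Gamma_t\|_\HS\le4\gamma w .
\end{equation}

If $\Xi$ has operator norm at most $\lambda$, then
\[
\langle A_t\Gamma_t,\Xi\rangle_\HS\le\lambda\sum_i(\sigma_i-\lambda)_+=\langle A_t\Gamma_t,(I-A_t)\Gamma_t\rangle_\HS .
\]
So $(I-A_t)\Gamma_t$ is the projection of $\Gamma_t$ onto the convex set of all such $\Xi$. The identity minus a projection onto a closed convex set is nonexpansive. Thus $\|A_t\Gamma_t-A_0\Gamma_0\|_\HS\le\|\Gamma_t-\Gamma_0\|_\HS$, and by \eqref{chaos},
\begin{equation}\label{stable}
\|(A_t-A_0)\Gamma_0\|_\HS\le2\|\Gamma_t-\Gamma_0\|_\HS\le2\theta^{-1/2}\|F_t-F_0\|_2 .
\end{equation}
It is essential that this bound does not involve $n$ or $\lambda$.

The matrix $A_t$ acts only on the coordinates of $x_t$, and it acts on them in the same way for every $t$. Hence $H_t=P_\theta\cM_{A_t}\Psi_t$ is a fixed function $H$ of the state. By \eqref{chaos}, \eqref{rank} and \eqref{stable},
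\begin{align*}
\|H_t-H_0\|_2&\le\|\Psi_t-\Psi_0\|_2+\|P_\theta(\cM_{A_t}-\cM_{A_0})\Psi_0\|_2\le(1+2/\theta)\|F_t-F_0\|_2,\\
\|H_0-P_{2\theta}F_0\|_2&=\|P_\theta(\cM_{A_0}-\cM_I)\Psi_0\|_2\le4\theta^{-1/2}\gamma w .
\end{align*}
By Lemmas \ref{lem center}(2) and \ref{lem smooth}, $G=P_\theta H$ is a proxy. Since $G_t$ is a function of $A_tX$, the score $V-G$ depends on at most $1+4n/\gamma^2\le\exp(\eps^{-45})$ linear filters. This completes the proof of Theorem \ref{thm cost}. \qed

\section{Solution to the optimization problem}\label{sec solution}

We now deduce the upper bounds in Theorems \ref{thm general} and \ref{thm positive}. Let $m$ be the relevant bound from Theorem \ref{thm cost}. We may assume $\mu\ne0$, so that $K^*(p)>0$. Suppose first that there are finitely many lags.

Let $\mathcal C\subset\R^2$ be the convex hull of the points $(Q(W),K(W))$, where $W$ ranges over the $m$-filter strategies. The function $k(q)=\sup\{K:(Q,K)\in\mathcal C,\ Q\le q\}$ is finite, concave and nondecreasing on $[0,\infty)$. Let $2\kappa\ge0$ be a supergradient of $k$ at $p'=(1-\eps)p$. Theorem \ref{thm cost}, with cost $\kappa/(1-5\eps)$, provides a strategy $W$ such that
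\[
k(p')-2\kappa p'\ge K(W)-2\kappa Q(W)\ge(1-5\eps)K^*(p')-2\kappa p'.
\]
Scaling positions shows that $K^*(p')\ge(1-\eps)K^*(p)$. Hence $k(p')>(1-6\eps)K^*(p)$. By Carath\'eodory's theorem, some convex combination of three $m$-filter strategies has frequency below $p$ and return above $(1-6\eps)K^*(p)$.

One more filter realizes this combination as a single strategy. Rescale the three scores to have threshold $1$, and replace any score that never leaves its zone by the constant $1$. Let $L^{(n)}_t$ be $n^{-1/2}$ times the sum of the first coordinates of $X_t,\dots,X_{t-n+1}$. Split $\R$ into three intervals whose Gaussian measures are the three weights. Use the $i$th score when $L^{(n)}_t$ lies in the $i$th interval.

For large $J$, with probability close to one, each of the three scores leaves its zone during $[-J,-1]$. For fixed $J$, with probability tending to one as $n\to\infty$, $L^{(n)}$ stays in one interval during $[-J,0]$. On these two events, $(W_{-1},W_0)$ agrees with the selected strategy. Moreover, $L^{(n)}_0$ is asymptotically independent of any finite set of the $X_s$, and hence of any fixed integrable function of $X$. So the frequency and return converge to those of the convex combination.

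Finally, truncating $(\rho_k)$ preserves nonnegativity, and it changes $K(W)$ by at most the $\ell^2$ norm of the tail, uniformly in $W$. So for arbitrary $(\rho_k)$, a strategy with $3m+1$ filters earns $(1-7\eps)K^*(p)$ at frequency at most $p$. We conclude that
\[
m(\eps)\le\exp(C\eps^{-45}),\qquad m_+(\eps)\le C\eps^{-25}.
\]

\section{Lower bounds on the number of filters}\label{sec lower}

In both examples $d=1$, and the sequence $\xi_t=X_{t-k}$ is known $k$ periods in advance. We take either $\mu_t=\xi_t-\xi_{t+1}$ or $\mu_t=\xi_t$, and we assume that $m$ is large.

Fix a cost $\kappa>0$. The \emph{regret} of a path $W_0,\dots,W_b\in\{\pm1\}$ is the largest amount by which $\sum_{t=1}^b(W_t\mu_t-\kappa|\Delta W_t|)$ can be increased by changing $W_1,\dots,W_{b-1}$.

\begin{lem}\label{lem regret}
Suppose that, for every $k\ge1$, every $m$-filter strategy has expected regret at least $b\alpha>0$. Then there are a delay $k$ and a portfolio $W^\circ$ such that $p=Q(W^\circ)>0$, $K(W^\circ)>2\kappa p$, and every $m$-filter strategy with $Q(W)\le p$ has $K(W)\le K^*(p)-\alpha/2$.
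\end{lem}

\begin{proof}
Let $g_\infty$ be the supremum of $K-2\kappa Q$ over all $[-1,1]$-valued processes jointly stationary with $\xi$, anticipating or not. It does not depend on $k$. Improving an $m$-filter strategy on consecutive blocks of length $b$, with a uniform offset, shows that $K(W)-2\kappa Q(W)\le g_\infty-\alpha$. The case $W\equiv1$ gives $g_\infty\ge\alpha$.

Choose $\widehat W$ within $\alpha/4$ of the supremum, and put $W^\circ_t=\E[\widehat W_t\mid\xi_s,\ s\le t+k]$. This is a portfolio. As $k\to\infty$ it converges in $L^2$ to $\E[\widehat W_t\mid\xi]$, which has the same return as $\widehat W$ and no larger frequency. So $K(W^\circ)-2\kappa p\ge g_\infty-\alpha/2>0$ for large $k$. If $p$ were zero, $W^\circ$ would be constant by ergodicity and would earn nothing. Finally, $Q(W)\le p$ implies $K(W)\le g_\infty-\alpha+2\kappa p\le K(W^\circ)-\alpha/2$.
\end{proof}

\subsection{A signal with reversal}

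Let $\mu_t=\xi_t-\xi_{t+1}$. Summing by parts, and ignoring terms fixed by the endpoints, a purchase at time $t$ earns $2(\xi_t-\kappa)$ and a sale earns $2(-\xi_t-\kappa)$.

Put $n=m^2$ and choose $\kappa$ so that $n\,\PP(\xi_0>\kappa)=c_0$, a small absolute constant. Then $\kappa^2\sim4\log m$, and for fixed $z$,
\begin{equation}\label{gumbel}
n\,\PP(\xi_0>\kappa+z/\kappa)\to c_0e^{-z}\qquad(m\to\infty).
\end{equation}
Call $\xi_t$ a spike if $|\xi_t|\ge\kappa-3/\kappa$. Split $\{1,\dots,4n\}$ into four quarters, and consider the following event.
\begin{itemize}
\item The first and last quarters each contain exactly one spike, at times $t_1$ and $t_4$, and both spikes are below $-\kappa$.
\item The second quarter contains exactly one spike, at time $t_2$, with value in $[\kappa+1/\kappa,\kappa+2/\kappa]$.
\end{itemize}
By \eqref{gumbel} this event has probability at least $c$. We condition on it and on all the $\xi_t$ outside the third quarter. Let $\cE_0$ be the event that the third quarter has no spike. Let $\cE_1$ be the event that it has exactly one, at a time $t_3$, and that this spike exceeds $\kappa+3/\kappa$.

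Put $t^*=t_2$ on $\cE_0$ and $t^*=t_3$ on $\cE_1$. Modify a given path so that it is short on $[t_1,t^*)$ and long on $[t^*,t_4)$. This does not lower the earnings at $t_1$ or at $t_4$. Strictly between those times, a purchase at $t_2$ earns between $2/\kappa$ and $4/\kappa$, a purchase at $t_3$ earns at least $6/\kappa$, and any other trade loses at least $6/\kappa$. Two purchases need a sale between them. So the regret is at least $2/\kappa$ unless the only trade in $(t_1,t_4)$ is a purchase at $t^*$. To avoid this regret, the strategy must have $\phi(L_{t_2})\ge\eta$ on $\cE_0$ and $\phi(L_{t_2})<\eta$ on $\cE_1$.

Let $z\in\R^n$ be the third quarter. The score at $t_2$ depends on $z$ only through $\Pi z$, where $\Pi$ is an orthogonal projection of rank at most $m$. Let $z'$ be a conditionally independent copy of $z$ given $\Pi z$. The two give the same score, so the strategy errs with probability at least $\PP(z\in\cE_0,\ z'\in\cE_1)$.

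At least half of the indices $j$ have $\Pi_{jj}\le2/m$. For these, $|\Pi_{ij}|\le\sqrt{2/m}\le1/(2\kappa^2)$ for all $i$. Fix such a $j$. The event $\kappa+3/\kappa<z'_j\le\kappa+4/\kappa$ has probability at least $c/n$. Given such a value of $z'_j$, each $z_i$ is Gaussian with variance at most $1$ and mean $\Pi_{ij}z'_j$, which is at most $1/\kappa$ in absolute value. By \eqref{gumbel} and a union bound, if $c_0$ is small, then with conditional probability at least $1/2$ there is no spike in $z$ and no other spike in $z'$. Summing over $j$ gives $\PP(z\in\cE_0,\ z'\in\cE_1)\ge c$.

Lemma \ref{lem regret} therefore applies with $b=4n$ and $\alpha=c/(\kappa n)$. Every portfolio satisfies
\[
K(W)=\E[\Delta W_t\xi_t]\le2(\kappa-1/\kappa)Q(W)+2\E(|\xi_0|-\kappa+1/\kappa)_+,
\]
and the last term is at most $C/(\kappa n)$. Applied to $W^\circ$, this gives $p\le C/n$. It then gives $K^*(p)\le C\kappa/n$. So every $m$-filter strategy with $Q\le p$ loses at least a fraction $c/\kappa^2\ge c/\log m$ of $K^*(p)$. This completes the proof of Theorem \ref{thm general}. \qed

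\subsection{A delayed signal}

Let $\mu_t=\xi_t$, which has nonnegative cross-correlations. Put
\[
n=m+1,\qquad\kappa=n^2,\qquad J=n^4,\qquad\delta=n^{-3/2}/8 .
\]
We use the classical cycle lemma: a finite sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. So for $j$ of the $\xi_t$ and a set $I\subset[0,\infty)$,
\begin{equation}\label{cycle}
\PP(\text{all partial sums}\ge0,\ \text{total}\in I)\ge j^{-1}\PP(\text{total}\in I).
\end{equation}

Consider the block $[-J-2,n+J]$. Condition on all the $\xi_t$ other than $z=(\xi_0,\dots,\xi_{n-1})$, and on the following event, whose probability is at least $c/J^2$ by \eqref{cycle}.
\begin{itemize}
\item $\xi_{-1}\le-1$, and $\xi_{-2},\dots,\xi_{-J-1}$ have nonpositive partial sums and total at most $-2\kappa$.
\item $\xi_n,\dots,\xi_{n+J-1}$ have nonnegative partial sums and total at least $2\kappa$.
\end{itemize}
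Write $\Sigma_i(z)$ for the sum of the first $i$ entries of $z$, $1\le i\le n$, and put
\[
\cE_1=\{\min\nolimits_i\Sigma_i\ge\delta\},\qquad\cE_0=\{\min\nolimits_i\Sigma_i\le-\delta,\ \max\nolimits_i\Sigma_i\le\kappa\}.
\]

If $W_{-1}=1$, reverse the run of long positions that ends at time $-1$, going back no further than $-J-1$. This adds no trades unless the run is cut short, in which case it adds at most two. Either way it gains at least $2$. On $\cE_1$, if $W_0=-1$, the same argument forward in time gains $2\delta$. On $\cE_0$, suppose that the path buys at time $0$, and take $i$ with $\Sigma_i\le-\delta$. If the path is long throughout $[0,i]$, delaying the purchase to time $i$ gains $2\delta$. Otherwise, cancelling the purchase and the next sale gains at least $2\kappa$. So the regret is at least $2\delta$ if $\phi(L_0)<\eta$ on $\cE_1$, or if $\phi(L_0)\ge\eta$ on $\cE_0$.

Since $n>m$, there is a unit vector $v\in\R^n$ such that $L_0$ is unchanged when $z$ moves along $v$. Replacing $v$ by $-v$ if necessary, some $j$ has $\Sigma_j(v)\ge1/(2\sqrt n)$. Let
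\[
\Omega=\{z\in\cE_1:\ \Sigma_j(z)\le3\delta,\ |z|\le n\}.
\]
To bound its probability, require $\xi_0\in[\delta,2\delta]$. Then apply \eqref{cycle} to the next $j-1$ entries with $I=[0,\delta]$, and to the remaining entries with $I=[0,\infty)$. This gives
\[
\PP(\Omega)\ge c\delta^2n^{-5/2}-\PP(|z|>n)\ge n^{-6}.
\]
For $z\in\Omega$, the point $z-v/n$ lies in $\cE_0$, gives the same score, and has Gaussian density at least $e^{-2}$ times that of $z$. The strategy errs at one of the two points. So it errs with conditional probability at least $e^{-2}n^{-6}$.

Lemma \ref{lem regret} now applies with $\alpha=c\delta n^{-6}J^{-3}\ge2n^{-20}$. Since $K^*(p)\le1$, we obtain $m_+(\eps)\ge c\eps^{-1/20}$. This completes the proof of Theorem \ref{thm positive}. \qed

\section{Directions for future investigation}

We end with two questions that the proofs leave open.

1. \emph{The exponents.} Our upper and lower bounds agree in type but not in exponent. Is $\log m(\eps)$ of order $1/\eps$? The lower bound for $m_+(\eps)$ uses a pure delay, so fewer filters may suffice when the cross-correlations decrease with the lag.

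2. \emph{Other measures of risk.} We limit risk by bounding each position. Lemma \ref{lem center}(1) relies on the resulting two-state structure. We do not know whether boundedly many filters per asset suffice under a variance penalty that couples the assets.

\appendix

\section{Gaussian estimates}

We use four standard facts. See \cite{LT} for the first three and \cite[Ch.~5]{Ja} for the last. In (G1)--(G3), $(\xi_i)$ is a bounded family of linear functions of a standard Gaussian vector, with standard deviations at most $\sigma$, and $\xi^*=\sup_i|\xi_i|$.

\begin{itemize}
\item[(G1)] (Concentration.) If $v$ is the mean or the median of $\xi^*$, then $\PP(\xi^*\ge v+r)\le\exp(-r^2/2\sigma^2)$ for $r\ge0$.
\item[(G2)] (Sudakov.) If $\E\xi^*\le w$, the family has a $\delta w$-net in $L^2$ with at most $\exp(C/\delta^2)$ elements.
\item[(G3)] (Dudley.) If the family has $\delta$-nets of size $N(\delta)$, then $\E\xi^*\le C\sigma+C\int_0^\sigma\sqrt{\log N(\delta)}\,d\delta$.
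\item[(G4)] (Nelson.) If $1<r\le q$ and $q-1\le e^{2s}(r-1)$, then $\|P_sG\|_q\le\|G\|_r$.
\end{itemize}

For a sequence $y_0,\dots,y_T$, let $[y]_r$ be the maximum of $(\sum_i|y_{t_i}-y_{s_i}|^r)^{1/r}$ over non-overlapping intervals $[s_i,t_i]\subset[0,T]$. Each interval splits into dyadic intervals, with at most two of each length. So if $y$ is stationary and $1\le r\le q$, Minkowski's inequality gives
\begin{equation}\label{dyadic}
\big\|[y]_r\big\|_q\le2\sum_{k=0}^{\log_2T}2^{k/r}\,\|y_{T2^{-k}}-y_0\|_q .
\end{equation}

\begin{lem}\label{lem chain}
Let $G$ be a square-integrable function of the state with $\|G_t-G_0\|_2\le\Lambda\sqrt{t/T}$ for $0\le t\le T$.
\begin{enumerate}
\item For every event $\cE$, $\ \E[O(P_\theta G,\eps/2)\one_\cE]\le\big(C\Lambda/(\eps\theta)\big)^{2+\theta}\,\PP(\cE)^{\theta/4}$.
\item If also $\|G_0\|_2\le\Lambda\gamma$, then $\E\max_{0\le t\le T}|P_\theta G_t|\le C\Lambda\gamma^{\theta/5}/\theta$.
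\end{enumerate}
\end{lem}

\begin{proof}
Take $y=P_\theta G$, $q=2+2\theta$ and $r=2+\theta$. Then $1/2-1/r\ge\theta/5$. By \eqref{hyper} and \eqref{dyadic}, $\|[y]_r\|_q\le C\Lambda/\theta$. We have $O(y,\eps/2)\le(2[y]_r/\eps)^r$ and $1-r/q\ge\theta/4$, so H\"older's inequality gives (1).

In case (2), the $k$th increment in \eqref{dyadic} has norm at most
\[
\Lambda\min(2\gamma,2^{-k/2})\le2\Lambda\gamma^{\theta/5}2^{-k/2+k\theta/10}.
\]
So the sum is at most $C\Lambda\gamma^{\theta/5}/\theta$. Now use $\max_t|y_t|\le|y_0|+[y]_r$.
\end{proof}

The last lemma uses hypercontractivity in the manner of Friedgut's junta theorem \cite{Fr}.

\begin{lem}\label{lem gradient}
Let $x$ be a standard Gaussian vector, and let $u_s$ be finitely many vectors with $\E\max_s|\langle u_s,x\rangle|\le w$. Suppose that $|F(y)-F(y')|\le\max_s|\langle u_s,y-y'\rangle|$ for all $y,y'$. Then $\|\nabla P_\theta F\|_2\le2w$. Moreover, there is an orthogonal projection $\Pi$ of rank at most $C\exp(2\theta^{-1}\log^2(1/\gamma))$ with
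\[
\|(I-\Pi)\nabla P_\theta F\|_2\le3\gamma w .
\]
\end{lem}

\begin{proof}
We may take $w=1$, so that $|u_s|\le2$. Almost everywhere, $\nabla F$ lies in the convex hull of the $\pm u_s$. Since $\nabla P_\theta F=e^{-\theta}P_\theta\nabla F$, the first claim follows. By (G2), there is a function $f$ taking $N\le\exp(C/\gamma^2)$ values, with $|f|\le2$ and $|f-\nabla F|\le\gamma$. Let $\Omega_j$ be its level sets of positive probability.

Let $\Pi$ project onto the $n$ leading eigenvectors of $\E[ff^{\mathsf T}]$, with $\Pi=I$ if the dimension is smaller than $n$. Put $f'=(I-\Pi)f$. The operator $\psi\mapsto\langle f',\E[\psi f']\rangle$ on $L^2$ is positive and has norm at most $4/n$. Its range lies in the span of the $\one_{\Omega_j}$. Choose $s$ with $e^{-s}=\gamma^2$, and take the trace of this operator against the positive operator $P_s$. By (G4),
\[
\E\langle f',P_sf'\rangle\le\frac4n\sum_j\frac{\|P_{s/2}\one_{\Omega_j}\|_2^2}{\PP(\Omega_j)}
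\le\frac4n\sum_j\PP(\Omega_j)^{1-2\gamma^2}\le\frac4nN^{2\gamma^2}\le\frac{4C_0}n,
\]
where $C_0$ is absolute.

Let $e_k$ be the squared norm of the $k$th chaos component of $f'$. We have shown that $\sum_k\gamma^{2k}e_k\le4C_0/n$, and also $\sum_ke_k\le4$. With $b=\theta/\log(1/\gamma)<1$, H\"older's inequality gives
\[
\|P_\theta f'\|_2^2=\sum_k\gamma^{2kb}e_k\le4(C_0/n)^b .
\]
This is at most $4\gamma^2$ for $n=\lceil C_0\gamma^{-2/b}\rceil$. Hence $\|(I-\Pi)\nabla P_\theta F\|_2\le\gamma+2\gamma$.
\end{proof}

\end{document}
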